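# Fundamental Limits of Covert Bit Insertion When Packets Must Be Restored on Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A covert channel that borrows other users' packets should return them intact and on time. Consider a link on which Jack sends $n$ packets to Steve. Alice appends bits to some of them, and warden Willie inspects their sizes. Bob must recover Alice's message and restore every packet exactly, with no header flag to guide him. We ask how long Alice and Bob must hold the packets. Packet sizes are i.i.d. with finite support, contents are uniformly random, and the secret key is unlimited. Alice may look $a$ packets ahead, and Bob $b$ packets ahead. Under a necessary condition on the size distribution, and for $b$ above a constant, we show that the largest covert message has
$$\min\Big\{e^{\Theta(a+b)},\ z\ln\big(1+\sqrt n/z\big)\Big\},\qquad z=(a+1)e^{\Theta(b)},$$
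bits, up to constant factors. The constants in the exponents differ between our upper and lower bounds. Thus bounded delays allow only $\mathcal O(1)$ bits. To reach the square root law, Bob needs a delay of $\Theta(\log n)$ packets if Alice has none, whereas Alice needs $\Theta(\sqrt n)$ if Bob's delay is fixed. We also show that any scheme with bounded delays that inserts $\Omega(\sqrt n)$ bits damages $\Omega(\sqrt n)$ packets.

**Keywords: Covert Communication, Bit Insertion, Reversible Embedding, Delay, Computer Networks**

## I. Introduction

Encryption hides what is said, while covert communication hides that anything is said. Its limits often take the form of a square root law, as in steganography [2] and on Gaussian channels [3]. Soltani, Goeckel, Towsley, and Houmansadr established such laws on network links, for packet insertion [4] and for bit insertion [1]. In the latter, Jack's packets pass Alice, Willie, and Bob on their way to Steve. If the sizes are i.i.d., Alice can append order $\sqrt n$ bits to $n$ packets without alerting Willie, and no more. Bob reads these bits and removes them.

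The scheme of [1] overwrites a header bit, the flag, to tell Bob whether a packet selected by the key was lengthened. Without the flag, a long packet may be Jack's own or a short one that Alice extended, and a wrong guess damages it. The flag-free variants in [1, Sec. VI-F] leave dummy bits in Jack's packets or move his bits between packets. The variants in [1, Sec. VI-D] use a tag, which can also occur by chance.

Another resource is time. Bob can hold a doubtful packet until later packets explain it, and Alice can hold packets to see what is coming. How much holding does the square root law require, and who should do it?

Exact recovery of the cover is the subject of reversible embedding [5]. Kalker and Willems [6] found its capacity for long blocks under a distortion constraint, without a warden. Merhav and Ordentlich [7] studied causal embedding under distortion and compressibility constraints. Qian and Qian [8] recently obtained a $\Theta(\sqrt n/\log n)$ covert law for a bosonic signaling architecture in which parts of the message must be decoded by local deadlines. Here the message has no deadline, but the cover does. To our knowledge, this constraint has not been studied in covert communication.

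We consider i.i.d. sizes with finite support, uniformly random contents, and an unlimited key. Theorems 1 and 2 bound the message length from both sides. The upper bounds hold for all schemes and all delays. The lower bounds assume the necessary condition (1) on the sizes and that Bob's delay $b$ exceeds a constant determined by the size distribution and the error probability. Under these assumptions:

- Bounded delays allow $\mathcal O(1)$ bits, however long the stream is.
- With no delay at Alice, $b$ of order $\log n$ gives $\Theta(\sqrt n)$ bits. This order is necessary even if Alice looks $n^{1/2-\gamma}$ packets ahead, for any fixed $\gamma>0$.
- For fixed $b$, and lookahead $a$ at least a large multiple of $\ln\ln n$, the optimum is $\Theta(a\ln(1+\sqrt n/a))$ bits.

In our construction, Alice and Bob track the list of explanations for what Bob has seen, and Alice lengthens packets so that the list shrinks to one entry. This adapts list reduction from feedback coding [9]. With lookahead, Alice also points Bob to the next place where the procedure will succeed, in the spirit of consistent overhead byte stuffing [10]. The logarithmic factor comes from hiding when she is active, an effect identified by Bash, Goeckel, and Towsley [11]. Our second-moment bound resembles an argument of Miller and Peres [12].

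The converse starts from a counting argument like that of the Garden of Eden theorem [13]. Whenever Bob is prepared to shorten a packet, some short run of Jack's packets cannot be restored. Alice must either risk that run or warn Bob in advance, and her warnings are insertions that Willie can count.

Section II gives the model and metrics. Sections III, IV, and V treat Assumptions 1, 2, and 3. Section VI discusses the hypotheses, Section VII lists future work, and Section VIII concludes.

## II. System Model and Metrics

### A. System Model

Let $f$ be a probability mass function on at least two and finitely many sizes, with extremes $S_{\min},S_{\max}$ and mean $\mu$. Let $\mathcal X$ be the set of bit strings whose length is in the support of $f$. Jack's packets $X_1,\dots,X_n$ are i.i.d. with law
$$P(x)=f(|x|)\,2^{-|x|},\qquad x\in\mathcal X.$$
Thus contents are uniform given the size, as for ideally encrypted traffic. Write $p_{\min}=\min_xP(x)$ and $X^t=(X_1,\dots,X_{\min(t,n)})$.

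Alice has a uniform $B$-bit message and shares a key of arbitrary length with Bob. The message, key, and packets are independent. Private randomness may be included in the key. An *$(a,b)$-scheme* operates as follows.

- Alice sends $Y_t\in\mathcal X$, which has $X_t$ as a prefix and is a function of the key, the message, and $X^{t+a}$.
- Bob forwards a prefix $\hat X_t\in\mathcal X$ of $Y_t$, which is a function of the key and $Y^{t+b}$.
- Bob decodes the message from the key and $Y^n$.

Packet $t$ is *lengthened* if $Y_t\ne X_t$ and *damaged* if $\hat X_t\neq X_t$. We consider three settings.

- Assumption 1: $a=0$, and no packet may be damaged.
- Assumption 2: $a$ is arbitrary, and no packet may be damaged.
- Assumption 3: Steve tolerates $d$ damaged packets.

For achievability we assume that
$$f(s')2^{-s'}<f(s)2^{-s}\quad\text{for some sizes } s<s' \text{ in the support}. \tag{1}$$
This fails only if $f$ at least doubles with each additional bit. Section VI shows that (1) is necessary.

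### B. Hypothesis Testing

Willie knows $f$ and the scheme, but not the key. He observes the sizes, and not the timings, of the packets leaving Alice. He tests $H_0$, that she is inactive, against $H_1$, that she uses the scheme. His error probability is $\mathbb P_e=(\mathbb P_{FA}+\mathbb P_{MD})/2$, the average of the false alarm and missed detection probabilities.

### C. Covertness and Reliability

Fix $\epsilon,\delta>0$ with $2\epsilon+\delta<1$. A scheme is *covert* if every test has $\mathbb P_e\ge\frac12-\epsilon$. By Pinsker's inequality, it suffices that the relative entropy $\mathcal D$ of the law of $Y^n$ with respect to that of $X^n$ be at most $8\epsilon^2$. Our constructions meet this condition, so they remain covert if Willie reads the contents.

A scheme is *reliable* if, with probability at least $1-\delta$, the message is decoded and no packet is damaged. Let $B^*(n,a,b)$ be the largest $B$ for which a covert and reliable $(a,b)$-scheme exists.

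Positive constants $c,C$ depend only on $f,\epsilon,\delta$ and may change between occurrences. The function
$$\Phi_n(z)=z\ln(1+\sqrt n/z)$$
is increasing, is at most $\sqrt n$, and satisfies $\Phi_n(kz)\le k\Phi_n(z)$ for $k\ge1$.

## III. Assumption 1: Only Bob Holds Packets

In this section Alice forwards each packet before she sees the next.

**Theorem 1.** Assume (1). There are $\theta_0,\theta_2>0$, depending only on $f$, such that for all $n$ and all $b\ge\theta_0^{-1}\ln(8/\delta)$,
$$\big\lfloor c\min\{e^{\theta_0b},\sqrt n\}\big\rfloor\le B^*(n,0,b)\le C\min\{e^{\theta_2b},\sqrt n\}.$$

*Proof. (Achievability)*

**Construction:** Take $s<s'$ from (1). Give a packet the *symbol* $0$ if its size is $s$, the symbol $1$ if its size is $s'$ and it ends in $s'-s$ zeros, and the symbol $*$ otherwise. The symbol probabilities $p_0,p_1,p_*$ are positive, and (1) says that $p_1<p_0$. Put $A=1/\min\{p_0,p_1,p_*\}$.

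Alice looks only at symbols, and her only operation is to change a $0$ into a $1$ by appending zeros. This maps a uniform packet of symbol $0$ to a uniform packet of symbol $1$. Given the output symbols, the output packets therefore have the same law under both hypotheses. Hence $\mathcal D$ can be computed from the symbols.

The following *list code* carries one of six payloads in a sequence of symbols. A *candidate* is a payload together with a possible history of Jack's symbols. Alice and Bob both keep the list of candidates consistent with the outputs so far. Initially it has six members.

At each step, a fresh part of the key, the *designator*, selects a uniformly random member of the lexicographically ordered list. If this member is the true candidate and Jack's symbol is $0$, Alice sends $1$. Otherwise she sends Jack's symbol. The list changes as follows.

- On output $*$, every candidate is extended by $*$.
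- On output $0$, the selected candidate is deleted and the others are extended by $0$.
- On output $1$, every candidate is extended by $1$, and the extension of the selected candidate by $0$ is added.

The true candidate always stays on the list. The code stops when one member remains, at which point Bob knows the payload and Jack's symbols. Let $\tau^*$ be the largest of the six stopping times obtained from the six payloads with the same symbols and designators.

**Lemma 1.** There is $\kappa\in(0,1]$, depending only on $f$, with $\mathbb E e^{2\kappa\tau^*}\le4$.

The proof is in the Appendix. Set
$$\ell=\lceil A/\kappa\rceil,\qquad \theta_0=\frac{\kappa}{8\ell},\qquad L=\Big\lfloor\frac{b+1}{\ell}\Big\rfloor\ge \frac b{2\ell}.$$
A *cell* is $\ell$ consecutive packets, and a *slot* is $L$ consecutive cells. In each cell of a slot, the key independently chooses one uniformly random packet, the *probe*. Different slots use independent designators.

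To *write* a payload in a slot, Alice runs the list code on its probes for at most $L$ steps. Bob holds packets until the slot ends, which takes a delay of at most $L\ell-1\le b$. Alice changes only probes among the first $\tau=\min\{\tau^*,L\}$. A slot is *good* if $\tau^*\le L$, in which case Bob recovers the payload and restores the slot. Otherwise it is *bad*. By Lemma 1,
$$\mathbb P(\text{a slot is bad})\le4e^{-2\kappa L}. \tag{2}$$

Let $B=\lfloor c\min\{e^{\theta_0b},\sqrt n\}\rfloor$, and suppose $B\ge1$. We may assume $b\le\sqrt n$. Indeed, reducing a larger $b$ to $\lfloor\sqrt n\rfloor$ leaves the minimum at least $\theta_0\sqrt n$. It also preserves the hypothesis on $b$ when $c$ is small, since $\sqrt n\ge1/c$.

Put $H=\lfloor n/(2\ell B)\rfloor$. For small $c$ we have $H\ge n/(4\ell B)\ge L$. Take $B$ disjoint *epochs*, each of $2H$ consecutive cells. In each epoch, the key independently places one slot at a uniform offset of $0,\dots,H-1$ cells. Alice writes one message bit there.

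**Analysis:** *(Reliability)* By (2), the error probability is at most $4Be^{-2\kappa L}\le4e^{-7\theta_0b}\le\delta$.

*(Covertness)* Densities and $L^2$ norms $\|\cdot\|$ are taken with respect to the law of Jack's symbols. The next lemma is also proved in the Appendix.

**Lemma 2.** Fix $q$ distinct cells among the first $H$ cells of an epoch, and a symbol for each. Shift these cells by a common uniform offset in $\{0,\dots,H-1\}$. Put each symbol at an independent uniform position in its shifted cell, and fill all other positions with i.i.d. symbols of Jack's law. The resulting density $\lambda$ satisfies
$$\|\lambda-1\|\le\kappa^{-1}H^{-1/2}e^{\kappa q}.$$

Fix the message and an epoch. The probe symbols are i.i.d. and independent of the offset and probe positions. Given the designators, $\tau$ is a stopping time for these symbols. Hence conditioning on the designators and the first $\tau$ probe symbols leaves the placement uniform and all other symbols i.i.d. It also fixes Alice's outputs at those $\tau$ probes.

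Lemma 2 thus applies conditionally, with $q=\tau$. By the triangle inequality and Lemma 1, the density of the epoch is within $2\kappa^{-1}H^{-1/2}$ of $1$. Relative entropy is at most the square of this distance, adds over independent epochs, and is convex under averaging over messages. Therefore
$$\mathcal D\le\frac{4B}{\kappa^2H}\le\frac{16\ell B^2}{\kappa^2n}\le8\epsilon^2$$
for small $c$.

*(Converse)* This follows by setting $a=0$ in the converse of Theorem 2, whose proof does not use the present theorem. ∎

## IV. Assumption 2: Alice and Bob Hold Packets

In this section Alice may also look ahead. Define
$$F_\theta(n,a,b)=\min\big\{e^{\theta(a+b)},\ \Phi_n\big((a+1)e^{\theta b}\big)\big\}.$$

**Theorem 2.** Assume (1), and let $\theta_1=\theta_0/25$ and $\theta_2=8\ln(1/p_{\min})$. For all $n$, all $a\ge0$, and all $b\ge\theta_1^{-1}\ln(8/\delta)$,
$$B^*(n,a,b)\ge\lfloor cF_{\theta_1}(n,a,b)\rfloor.$$
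Conversely, for all $n$ and all $a,b\ge0$,
$$B^*(n,a,b)\le CF_{\theta_2}(n,a,b).$$

*Proof. (Achievability)* Keep $\kappa,\ell,L$ from Section III, so that $\theta_1=\kappa/(200\ell)$. Let $B_0=\lfloor cF_{\theta_1}\rfloor$, and suppose $B_0\ge1$. As before, we may assume $a,b\le\sqrt n$, since reducing either to $\lfloor\sqrt n\rfloor$ leaves $F_{\theta_1}\ge\theta_1\sqrt n$.

If $a+1<12L\ell$, then $a+b\le25b$ and Theorem 1 gives the bound. Assume therefore that $a+1\ge12L\ell$, which implies $a\ge b$.

**Construction:** Set
$$m=\Big\lfloor\frac{a+1}{12L\ell}\Big\rfloor,\quad H=3mL,\quad R=\min\{B_0,\lceil e^{\theta_1b}\rceil\},\quad N=\lceil B_0/R\rceil,\quad B=RN.$$
Then
$$\frac{a+1}{8\ell}\le H\le\frac{a+1}{4\ell},\qquad B_0\le B\le2B_0,\qquad N\le1+B_0e^{-\theta_1b}. \tag{3}$$

An epoch again has $2H$ cells. It now contains $3m$ consecutive slots, at a secret uniform offset of $0,\dots,H-1$ cells. A *chain* is $N$ consecutive epochs with independent keys, and it carries $N$ bits.

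Take $R$ disjoint segments of $\lfloor n/R\rfloor$ packets. Each has room for $J=\lfloor n/(2H\ell B)\rfloor$ disjoint chains, and the key independently picks one uniformly. For $c\le\frac12$ we have $2H\ell B\le(a+1)B_0\le n$, so $J\ge n/(4H\ell B)$.

Within an epoch, let $W_h$ be the number of good slots minus the number of bad slots among the first $h$. Let $G-1$ be the last index in $[0,3m]$ at which $W$ is minimal. Then
$$W_h>W_{G-1}\qquad(G\le h\le3m). \tag{4}$$

In *procedure $(g,g')$*, Alice writes in slot $g$ and in the first $g'-1$ good slots among $g+1,\dots,g+2(g'-1)$, omitting any that do not exist. The six payloads are used as follows.

- For $i<g'$, the $i$th written slot reports which of slots $g+2i-1$ and $g+2i$ are good. Nonexistent slots count as bad. This takes four payloads.
- The $g'$th written slot carries "stop" and one message bit. This takes two payloads.

Let $G_j$ be the value of $G$ in epoch $j$ of a chain. Put $g_1=g_{N+1}=1$ and $g_j=G_j$ for $2\le j\le N$. In epoch $j$, Alice uses procedure $(g_j,g_{j+1})$. She needs to see only to the end of epoch $j+1$, at most $4H\ell-1\le a$ packets ahead.

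Bob starts at slot $g_j$ and reads the slots announced as good until he meets "stop". The number of slots he reads tells him $g_{j+1}$.

**Analysis:** *(Reliability)* Suppose $G_1=1$ and $G_j\le m$ for all $j$. By (4), slot $g_j$ is good, and for each $i<g_{j+1}$ at least $i$ of the next $2i$ slots are good. After reading $i$ slots, Bob therefore knows where the next written slot is. He decodes and restores the whole chain.

Put $\zeta=2e^{-\kappa L/2}$. The hypothesis on $b$ gives $\zeta\le1/32$ and $\zeta^2\le e^{-\kappa L/2}$. The event $W_h\le0$ requires at least $h/2$ bad slots, so (2) gives
$$\mathbb P(W_h\le0)\le2^h(4e^{-2\kappa L})^{h/2}=\zeta^{2h},\qquad \mathbb P(G=g)\le\zeta^{2(g-1)}. \tag{5}$$
By (3), $a\ge b$, and $B_0\le e^{\theta_1(a+b)}$, the total error probability is at most
$$2R\zeta^2+2B\zeta^{2m}\le4e^{-49\theta_1b}+4e^{-2\theta_1a}\le\delta.$$

*(Covertness)* Fix the message and consider one chain. Let $\pi_j(g)=\mathbb P(g_j=g)$. Let $\lambda^j_{g,g'}$ be the density of the output of procedure $(g,g')$ in epoch $j$, restricted to the event $g_j=g$. Its mean is $\pi_j(g)$. We claim that
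$$\|\lambda^j_{g,g'}-\pi_j(g)\|\le4\kappa^{-1}H^{-1/2}(4\zeta)^{g-1}4^{g'}. \tag{6}$$

The index $G$ depends on all slots, so we separate their contributions. Define $G^{(h)}$ like $G$, using only $W_0,\dots,W_h$, and put $G^{(-1)}=0$. Then
$$\mathbb I\{G=g\}=\sum_{h=g-1}^{3m}\xi_h,\qquad \xi_h=\mathbb I\{G^{(h)}=g\}-\mathbb I\{G^{(h-1)}=g\}.$$
The last minimizer moves at step $h$ only if $W_h\le0$, so $|\xi_h|\le\mathbb I\{W_h\le0\}$. For $j=1$, where only $g=1$ occurs, use instead the single term $\xi_0=1$.

For the $h$th term, let $k=\min\{3m,h+g+2g'\}$ and $q=\tau_1+\dots+\tau_k$, where $\tau_i$ is the value of $\tau$ in slot $i$. Condition on the designators and the first $\tau_i$ probe symbols of every slot $i\le k$. This fixes $\xi_h$ and Alice's outputs at those $q$ probes, and she changes nothing else. As in Section III, the conditional output law has the form in Lemma 2.

The slots are independent, so $\mathbb Ee^{2\kappa q}\le4^k$. The triangle inequality, Cauchy–Schwarz, and (5) bound the left side of (6) by
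$$\frac1{\kappa\sqrt H}\sum_{h=g-1}^{3m}\mathbb E\big[|\xi_h|e^{\kappa q}\big]\le\frac1{\kappa\sqrt H}\sum_{h\ge g-1}\zeta^h2^{h+g+2g'}.$$
Summing the series proves (6).

Each $g_j$ is determined by the symbols and key of epoch $j$. The density of the chain is therefore
$$\Lambda=\sum_{g_2,\dots,g_N}\ \prod_{j=1}^N\lambda^j_{g_j,g_{j+1}}.$$
Split each factor into its mean and its centered part. For $I\subseteq\{1,\dots,N\}$, let $\Lambda_I$ collect the terms whose centered factors are exactly those in $I$. Epochs are independent under $H_0$, so the $\Lambda_I$ are orthogonal, and $\Lambda_\emptyset=1$.

Bound $\|\Lambda_I\|$ using the triangle inequality and (6). The resulting sum factors over the variables $g_j$. A variable contributes $1$ unless $j\in I$ or $j-1\in I$. In those cases, by (5), it contributes at most $\sum_{g\ge1}(4\zeta)^{g-1}4^g\le8$. With $C_1=(256/\kappa)^2$, this gives $\|\Lambda_I\|^2\le(C_1/H)^{|I|}$. Hence
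$$\|\Lambda-1\|^2\le(1+C_1/H)^N-1\le\frac{C_1N}He^{C_1N/H}.$$

Choosing one of $J$ disjoint places divides this squared norm by $J$. Adding over the segments and averaging over messages,
$$\mathcal D\le\frac RJ\cdot\frac{C_1N}He^{C_1N/H}\le4\ell C_1\frac{B^2}ne^{C_1N/H}. \tag{7}$$

*(Number of bits)* It remains to check that our choice of $B$ makes (7) small. Let $z=(a+1)e^{\theta_1b}$ and $y=\sqrt n/z$. Since $B_0\le cz\ln(1+y)$, (3) gives
$$\frac NH\le1+8\ell c\ln(1+y),\qquad\frac{B^2}n\le4c^2\frac{\ln^2(1+y)}{y^2}.$$
Take $c\le1/(8\ell C_1)$ and use $(1+y)\ln^2(1+y)\le y^2$. Then $\mathcal D\le16\ell C_1e^{C_1}c^2$, which is at most $8\epsilon^2$ for small $c$.

*(Converse)* We bound the number of lengthened packets in two ways, and then convert this to a bound on $B$. Put
$$p=p_{\min}^{2b+1},\qquad w=a+2b+1,\qquad\alpha=(1-2\epsilon-\delta)/6.$$
In Steps 1–3 we fix the key and the message. The probability bounds for the trials and spans defined there are uniform in both, so they also hold unconditionally.

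*Step 1: Forbidden words.* Position $t$ is *live* for $y\in\mathcal X^n$ if Bob shortens packet $t$ of some sequence in $\mathcal X^n$ that begins with $y^{t-1}$. This property depends only on $y^{t-1}$.

**Lemma 3.** If $t$ is live for $y$, there is a *forbidden word* of at most $2b+1$ packets, determined by $y^{t-1}$, with the following property. If $Y^{t-1}=y^{t-1}$ and Jack's stream continues at $t$ with this word, then a packet in $[t,t+b]$ is damaged.

To prove it, intersect all intervals with $[1,n]$ and let $I=[t,t+b]$. Fix Bob's input to be $y^{t-1}$ before $t$, and a fixed packet of size $S_{\max}$ throughout $(t+b,t+2b]$. His outputs on $I$ are then a function $\psi:\mathcal X^I\to\mathcal X^I$ of his inputs on $I$.

The map $\psi$ never increases total length. Because $t$ is live, it decreases the total length of some input. So $\psi$ is not a permutation of the finite set $\mathcal X^I$, and it misses some $v$. Let the forbidden word be $v$ followed by the fixed maximum-size packets. Alice cannot alter the latter, so Bob cannot output $v$. This proves the lemma.

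*Step 2: Trials.* Divide the stream into *frames* of $w$ packets, the last possibly shorter. Frame $0$ is empty. A frame is

- *live* if it contains a position that is live for $Y$;
- *clean* if it contains no lengthened packet;
- *full* if all of Jack's packets in it have size $S_{\max}$;
- a *start* if it is live and the preceding frame is either full or not live.

A lengthened packet that is not damaged lies in a live frame.

Alice's lookahead makes $Y^{t-1}$ dependent on packets at and after $t$. To remove this dependence, let $Z^{(j)}$ equal $Y$ through frame $j-2$ and equal $X$ afterwards. Since $w\ge a$, for $t$ in frame $j$ the first $t-1$ entries of $Z^{(j)}$ are determined by $X^{t-1}$.

Call $j$ a *trial* if frame $j$ contains a position that is live for $Z^{(j)}$, and let $t_j$ be the first one. The trial is a *hit* if $X$ continues at $t_j$ with the corresponding forbidden word. It is *forced* if frame $j-1$ is full or has no position that is live for $Z^{(j)}$.

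In a fixed set of frames, count either all trials or only the forced ones. Let $U$ be their number and $U'$ the number of hits among them. Then
$$\mathbb P(pU/4\ge U'+x)\le e^{-x}\qquad(x>0). \tag{8}$$
Indeed, $X^{t-1}$ determines whether $t_j=t$ and whether that trial is counted. Given $X^{t-1}$, a hit has probability at least $p$. Its outcome is known by the end of frame $j+1$.

Give each counted trial the factor $e^{p/2}2^{-\mathbb I\{\text{hit}\}}$, and each other frame the factor $1$. Since $e^{p/2}(1-p/2)\le1$, successive conditioning shows that the product over frames of either parity has mean at most $1$. Cauchy–Schwarz gives $\mathbb Ee^{pU/4-U'}\le1$, and Markov's inequality gives (8).

Now suppose that frames $j-1,j,j+1$ contain no damaged packet. We claim:

(i) If frame $j-1$ is clean, then $j$ is a trial exactly when frame $j$ is live, and $j$ is not a hit.

(ii) The index $j$ is a forced trial exactly when frame $j$ is a start. In that case it is not a hit.

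Let $t$ be in frame $j-1$ or $j$, and suppose $Y$ and $Z^{(j)}$ agree before $t$. Then $t$ is live for both or for neither. If for neither, $Y_t=\hat X_t=X_t$, so the agreement extends through $t$.

If frame $j-1$ is clean, apply this induction from the beginning of frame $j$. The two sequences have the same first live position in that frame, if any, and agree before it. Lemma 3 excludes a hit, which proves (i).

Applied from the beginning of frame $j-1$, the induction shows that this frame has no live position for $Y$ exactly when it has none for $Z^{(j)}$. In that case it is clean. A full frame is also clean, so (ii) follows from (i).

*Step 3: A bound that ignores Willie.* Let $r=\lceil(4/p)\ln(1/\alpha)\rceil$. By (8) and (ii), outside an event of probability $\alpha$, an undamaged stream has at most $r$ starts.

The *span* of a start $j$ runs from frame $j$ through the first full frame after $j+1$, or to the end of the stream. Every live frame lies in a span. To find it, move backwards as long as the preceding frame is live and not full.

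Whether $j$ is a start is determined by $X^{(j+1)w}$. Given these packets, its span has on average at most $2+f(S_{\max})^{-w}$ frames. Apply Markov's inequality to the total length of the first $r$ spans. Outside events of total probability $2\alpha$, an undamaged stream has at most
$$\frac{3rw}{\alpha f(S_{\max})^w}\le Cp_{\min}^{-3w}\le Ce^{\theta_2(a+b)} \tag{9}$$
lengthened packets.

*Step 4: Willie's test.* Put $D=S_{\max}-S_{\min}$, $z_0=w/p$, and $z_1=w/p^3$. Note that $z_1\le C(a+1)e^{\theta_2b}$. By Hoeffding's inequality [14], the total size of at most $T$ of Jack's packets differs from its mean by more than $D\sqrt{Tx}$ with probability at most $2e^{-2x}$.

First suppose $z_1\le\sqrt n$. For a large constant $K\ge1$, set
$$\nu=\ln(e+n/z_0^2),\quad u=\lceil Kw\nu/p^2\rceil,\quad T=uw,\quad x=\nu+\ln(2/\alpha),\quad\Delta=D\sqrt{Tx}.$$
Group the frames into *blocks* of $u$, the last possibly shorter. There are at most $e^\nu$ blocks.

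Willie declares $H_1$ if the total size of some block differs from its null mean by more than $\Delta$. The stream $X$ triggers this test with probability at most $\alpha$. By covertness, $Y$ triggers it with probability at most $\alpha+2\epsilon$. If neither does, each block has at most $2\Delta$ lengthened packets.

Apply (8) to all trials of each block, excluding its first frame. Outside a further event of probability $\alpha$, every block satisfies $pU/4<U'+x$.

Suppose that none of these exceptional events occurs, no packet is damaged, and some block consists of $u$ live frames. At most $2\Delta$ of them are not clean. By (i), $U\ge u-1-2\Delta$ and $U'\le2\Delta$. Hence
$$Kz_0\nu\le pu<1+10\Delta+4x\le C\sqrt K\,z_0\nu.$$
The last step uses $T\le2Kz_0^2\nu$ and $x\le C\nu$, with $C$ independent of $K$. For large $K$ this is impossible.

Each maximal run of live frames therefore meets at most two blocks. Every run begins with a start, so there are at most $r$ runs. The number of lengthened packets is then at most
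$$4r\Delta\le Cp^{-1}z_0\nu\le C\Phi_n(z_1). \tag{10}$$
Here we used $\nu\le4\ln(1/p)+2\ln(1+\sqrt n/z_1)\le Cp^{-1}\ln(1+\sqrt n/z_1)$, which holds because $z_1\le\sqrt n$.

If $z_1>\sqrt n$, Willie instead uses a single block, with $T=n$ and $x=\ln(2/\alpha)$. Unless $X$ or $Y$ triggers the test, at most $C\sqrt n\le C\Phi_n(z_1)$ packets are lengthened.

*Step 5: Counting messages.* The exceptional events, including Bob's error, have total probability at most $\delta+2\epsilon+5\alpha=1-\alpha$. By (9) and (10), with probability at least $\alpha$, Bob recovers both the message and the stream, and at most $k=CF_{\theta_2}$ packets are lengthened.

For each key, the map from the pair (message, $x^n$) to $y^n$ is injective on this event, since Bob inverts it. Moreover, $P^n(x^n)\le p_{\min}^{-k}P^n(y^n)$. Summing over the event gives
$$\alpha\le2^{-B}p_{\min}^{-k}. \tag{11}$$
Since $F_{\theta_2}\ge\ln2$, it follows that $B\le CF_{\theta_2}$. ∎

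**Corollary 1.** Assume (1), and let $n\to\infty$.

1. If $a$ and $b$ are bounded, then $B^*=\mathcal O(1)$.
2. If $a\le n^{1/2-\gamma}$ for a fixed $\gamma\in(0,\frac12]$ and $B^*=\Omega(\sqrt n)$, then $b\ge(\gamma/\theta_2)\ln n-\mathcal O(1)$. Conversely, $a=0$ and $b=\lceil\ln n/(2\theta_0)\rceil$ give $B^*=\Theta(\sqrt n)$.
3. If $b\ge\theta_1^{-1}\ln(8/\delta)$ is fixed and $a\ge(2/\theta_1)\ln\ln n$, then $B^*=\Theta(a\ln(1+\sqrt n/a))$. For such $b$, the square root law holds exactly when $a=\Omega(\sqrt n)$.

*Proof.* Apply Theorems 1 and 2, noting that $\Phi_n(z)=\Omega(\sqrt n)$ exactly when $z=\Omega(\sqrt n)$. For part 3, also use $\Phi_n(a)\le a\ln n\le(2/\theta_1)e^{\theta_1a}$ for large $n$. ∎

## V. Assumption 3: Steve Tolerates Damaged Packets

In this section we show that, at bounded delay, tolerating damage helps at most linearly.

**Theorem 3.** For every $\alpha\in(0,1)$ there is $C_\alpha$, depending only on $f$ and $\alpha$, such that every $(a,b)$-scheme, covert or not, and every $d\ge0$ satisfy
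$$\mathbb P\big(\text{at most }d\text{ packets are damaged and more than }C_\alpha(d+1)e^{\theta_2(a+b)}\text{ are lengthened}\big)\le2\alpha.$$

*Proof.* Use the frames of Section IV. If at most $d$ packets are damaged, statement (ii) applies to all but at most $3d$ frames. So there are at most $3d$ forced hits, and the number of starts exceeds the number of forced trials by at most $3d$. By (8), outside an event of probability $\alpha$, there are at most
$$r_d=\big\lceil3d+(4/p)(3d+\ln(1/\alpha))\big\rceil$$
starts. The span argument in Step 3 does not use the absence of damage, and every lengthened packet is damaged or lies in a span. Outside a further event of probability $\alpha$, the number of lengthened packets is therefore at most $d+3r_dw/(\alpha f(S_{\max})^w)$. The estimate in (9) completes the proof. ∎

Each lengthened packet gains at most $S_{\max}-S_{\min}$ bits. At bounded delay, inserting $\Omega(\sqrt n)$ bits therefore damages $\Omega(\sqrt n)$ packets, except with arbitrarily small probability. The dummy-bit scheme of [1, Sec. VI-F] touches only $\mathcal O(\sqrt n)$ packets, so its damage is of the least possible order.

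## VI. Discussion

### A. The condition on packet sizes

If (1) fails, lengthening a packet never decreases its probability. The sum leading to (11) then gives $1-\delta\le2^{-B}$. So $B$ is bounded for all delays, even without Willie.

### B. The minimum delay at Bob

The hypothesis $b\ge\theta_1^{-1}\ln(8/\delta)$ has the right order as $\delta\to0$, whatever Alice's lookahead is. Suppose $B\ge1$, and let $t$ be the first position that is live for $X$ itself. If no packet is damaged, the induction in Step 2 shows that $Y=X$ before $t$, and throughout if $t$ does not exist.

Lemma 3 gives $\delta\ge p\,\mathbb P(t\text{ exists})$. Since $X$ and the key are independent of the message, the probability that $Y=X$ and the message is decoded is at most $\frac12$. Thus $1-\delta\le\delta/p+\frac12$, and
$$\delta\ge\tfrac14\,p_{\min}^{2b+1}.$$

### C. The size of the constants

Our results concern a fixed $f$ and growing $n$. If two common sizes are hundreds of bits apart, a long tag is so unlikely to occur by chance that the converse matters only for astronomically long streams. The restriction is strongest when all sizes lie close together. The model also excludes redundancy in the contents, such as an inner length field, from which Bob could read the original size.

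## VII. Future Work

For fixed $b$, Corollary 1 is tight up to constant factors, but the exponents $\theta_1$ and $\theta_2$ do not match. We do not know the smallest coefficient of $\ln n$ in Bob's delay that gives the square root law. It also remains to determine the key length needed at a given delay, the full trade-off among $a$, $b$, and $d$, and the effect of dependent sizes on the delay.

## VIII. Conclusion

We studied flag-free covert bit insertion in i.i.d. packets with finitely many sizes and uniform contents, when every packet must be restored on time. Bounded delays permit only a bounded message. Under (1), and once Bob's delay exceeds a constant, the message length is governed by $e^{\Theta(a+b)}$ and $\Phi_n((a+1)e^{\Theta(b)})$. The square root law is reached with a delay of order $\log n$ at Bob. If his delay is fixed, it requires a delay of order $\sqrt n$ at Alice.

## Appendix

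*Proof of Lemma 1.* For a fixed payload, the list size is a Markov chain started at $6$ and stopped at $1$. From $k\ge2$ it moves up and down by one with respective probabilities
$$u_k=p_1+p_0/k,\qquad v_k=p_0(1-1/k),$$
and otherwise stays put. Choose $\beta\in(p_1/p_0,1)$ and define
$$V(1)=1,\quad V(k+1)=V(k)+e_k,\quad e_1=1,\quad e_k=\beta\frac{v_k}{u_k}e_{k-1}\ \ (k\ge2).$$
The expected change in $V$ from state $k\ge2$ is
$$u_ke_k-v_ke_{k-1}=-(1-\beta)v_ke_{k-1}.$$
Since $e_k/e_{k-1}\to\beta p_0/p_1>1$, the ratio $V(k)/e_{k-1}$ is bounded. Also $v_k\ge p_0/2$. So there is $\rho<1$ such that the expected next value of $V$ is at most $\rho V(k)$ for every $k\ge2$.

As $V\ge1$, the code runs longer than $t$ steps with probability at most $V(6)\rho^t$. Hence $\mathbb P(\tau^*>t)\le6V(6)\rho^t$. By dominated convergence, $\mathbb Ee^{2\kappa\tau^*}\to1$ as $\kappa\downarrow0$. ∎

*Proof of Lemma 2.* Given the placement, the density is the product, over the $q$ chosen positions, of the indicator of the prescribed symbol divided by its probability. For two independent placements with $M$ positions in common, the inner product of these densities is at most $A^M$. Thus $\|\lambda-1\|^2\le\mathbb EA^M-1$.

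The two placements share a cell with probability at most $q^2/H$. Given the offsets, each of the at most $q$ shared cells contributes a common position independently with probability $1/\ell$. Therefore
$$\|\lambda-1\|^2\le\frac{q^2}H\Big(1+\frac A\ell\Big)^q\le\frac{q^2e^{\kappa q}}H\le\frac{e^{2\kappa q}}{\kappa^2H}.\qquad∎$$
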